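\documentclass{article}
\usepackage[paper=a4paper,hscale=0.75,vscale=0.79]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}\newtheorem{rmk}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\risk}{R}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\RR{\mathbb{R}}
\def\HH{\mathcal{H}}
\def\UU{\mathcal{U}}
\def\VV{\mathcal{V}}
\def\PP{\mathcal{P}}
\def\EE{\mathcal{E}}
\def\loss{\mathsf{L}}
\def\Lv{\mathbf{L}}
\newcommand{\term}[1]{\textit{#1}}

\title{\textbf{The statistical price of risk design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to learn from heavy-tailed data is to replace the average loss by another function of the losses, such as an M-location, a trimmed mean or a threshold risk, and to minimize it. We determine the best excess expected loss that any such function can guarantee. At a small inverse-polynomial failure probability, the best rate for finite models with a Bernstein condition and $p$ loss moments is $n^{-p/(p+1)}$. For well-specified linear models with $p$ noise moments it is $n^{-(1-1/p)}$, already in dimension one and under any finite number of covariate moments. Clipping loss differences or gradients gives $(\log n)/n$ on the same problems. The regression rate is attained by a threshold risk with bounded dispersion. Under finite noise variance, risk design matches gradient clipping over a class of covariate tails if and only if those tails are sub-exponential. The lower bounds come from cycles of loss vectors in which an accurate learner must prefer each vector to the one before it.
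\end{abstract}

\tableofcontents

\section{Introduction}

How much can a learner gain by choosing a better risk function? On a sample of size $n$, each candidate $h\in\HH$ incurs a vector of losses $\Lv(h)=(\loss_1(h),\ldots,\loss_n(h))$. Much of robust learning consists of picking a function $\risk$ and returning
\begin{equation}\label{eq:design}
\widehat h\in\argmin_{h\in\HH}\risk(\Lv(h)).
\end{equation}
Many choices of $\risk$ have been studied \cite{survey}. The threshold risks (T-risks) of Holland \cite{holland} are especially flexible, since their dispersion term acts in both directions and may be bounded. One motivation for them is that a well-designed risk might deal with heavy tails by itself, making gradient clipping unnecessary. Holland proves high-probability convergence to stationary points of the T-risk, and begins the study of the expected loss of T-risk minimizers.

The procedures known to achieve fast rates with high confidence under heavy tails use more information than (\ref{eq:design}) allows. They estimate loss differences between pairs of candidates \cite{ac,ll,lm}, or they inspect gradients or covariates \cite{pjl}. One could hope that this only reflects the risks tried so far, and that some non-convex or non-monotone $\risk$ does equally well. We show that none does, and we find the exact size of the gap. The results below are quoted at failure probability $n^{-C}$, for a large constant $C$.
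\begin{itemize}
\item For finite models with a Bernstein condition and $p$ loss moments, the optimal rate over all $\risk$ is $n^{-p/(p+1)}$ (Theorem \ref{thm:finite}). In particular, no choice of risk improves the exponent $2/3$ that Mathieu and Minsker \cite{mm} obtained for losses of finite variance.
\item For linear regression with $p$ noise moments, no $\risk$ beats $n^{-(1-1/p)}$ on all well-specified models (Theorem \ref{thm:lower}). With finite noise variance this is the slow rate $n^{-1/2}$. The bound persists on the model $\HH=\RR$ for monotone risks, and up to a logarithm for all risks that tolerate rounding error.
\item A T-risk with bounded dispersion attains this rate, and so is optimal among all risk functions (Theorem \ref{thm:upper}).
\item Sub-exponential covariate tails are exactly the condition under which risk design can replace gradient clipping (Theorem \ref{thm:subexp}).
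\end{itemize}
Definitions and earlier work appear in \S\ref{sec:background}. The obstruction is introduced in \S\ref{sec:cycles} and applied to regression in \S\ref{sec:regression}. All proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{Notation}

\paragraph{Criteria}
A \term{criterion} is any function $\risk:[0,\infty)^n\to[-\infty,\infty]$. It may depend on $n$, on the confidence level, and on the class of distributions under consideration. It is \term{monotone} if it is non-decreasing in each coordinate, and \term{symmetric} if it is invariant under permutations of the coordinates. We abbreviate lower semi-continuous to lsc.

\paragraph{Accuracy}
The data are iid with law $\mu$. Let $h^*$ minimize $\E\loss(h)$ over $\HH$, and write $\EE(h)=\E\loss(h)-\E\loss(h^*)$. Given a tolerance $r$, a candidate is \term{good} if $\EE(h)\le r$, and \term{bad} otherwise. A criterion \term{succeeds} on a sample if for every bad $h$ there is a good $h'$ with $\risk(\Lv(h'))<\risk(\Lv(h))$. When (\ref{eq:design}) has a solution, this says exactly that all solutions are good. The criterion is \term{$(r,\delta)$-accurate} on a class of problems if it succeeds with probability at least $1-\delta$ on each of them.

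\paragraph{Rates and constants}
Throughout,
\[
k=\log(1/\delta)\ge1,\qquad \epsilon=\frac{k}{n\log(n/k)}.
\]
Thus $\epsilon$ is of order $1/n$ when $\delta=n^{-C}$. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters of each statement, and never on $n$, $\delta$ or the dimension. Clipping is denoted by $\psi_\lambda(y)=\max\{-\lambda,\min\{y,\lambda\}\}$.

\subsection{Review of key risk functions}

Empirical OCE and DRO risks, quantiles, trimmed means and M-locations with strictly convex dispersion are monotone and symmetric criteria \cite{survey}. The median of means is monotone but not symmetric. The empirical T-risk \cite{holland} is
\begin{equation}\label{eq:trisk}
\risk_\rho(u)=\eta\theta+\frac1n\sum_{i=1}^n\rho\Big(\frac{u_i-\theta}{\sigma}\Big).
\end{equation}
The threshold $\theta$ is either fixed or minimized out. Holland takes $\rho$ from Barron's family \cite{barron}, whose members with shape $\alpha<0$ are the bounded functions
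\begin{equation}\label{eq:barron}
\rho(x;\alpha)=\frac{2-\alpha}{\alpha}\bigg(\Big(1+\frac{x^2}{2-\alpha}\Big)^{\alpha/2}-1\bigg).
\end{equation}
T-risks are symmetric but in general not monotone.

\subsection{Closely related work}

Brownlees, Joly and Lugosi \cite{bjl} analyze (\ref{eq:design}) with Catoni's estimator \cite{catoni} as the criterion. Mathieu and Minsker \cite{mm} show that such rules can beat $n^{-1/2}$ under a Bernstein-type condition. Their bounds add a multiple of $k/n^{2/3}$ to a local complexity term when the losses have two moments, and a multiple of $k/n^{3/4}$ when they have four. They reach $k/n$ with a two-step procedure. Lecu\'e and Lerasle \cite{ll} remark that minimizing the median of means does not give fast rates, and turn to a min-max formulation for that reason. These statements concern particular criteria. We know of no earlier lower bound for all of them.

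In regression, Huber's loss with a growing threshold has sub-Gaussian deviations when the covariates have light tails \cite{szf}. It is well known that this loss clips the residual and not the leverage \cite{pjl,zzzw}, which is a reason to try non-convex truncated losses such as those in \cite{xu}. Martin, Yohai and Zamar \cite{myz} and Yohai and Zamar \cite{yz} bound the asymptotic bias of broad classes of residual-based estimators under gross-error contamination. That bias is of the order of the square root of the contamination fraction. At a fraction $k/n$ this is just the sub-Gaussian error, so it gives no separation in our setting.

Our lower bounds borrow the form of the money-pump argument from decision theory \cite{dms}. Our upper bounds use standard truncation and empirical process tools.

\section{Cycles of loss vectors}\label{sec:cycles}

\subsection{Closed families}

A criterion ranks loss vectors without knowing which dataset produced them. Every dataset on which it succeeds forces a strict preference, and these preferences may be inconsistent.

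\begin{lem}[Closed families]\label{lem:closed}
Fix a tolerance and a non-empty set $\UU\subset[0,\infty)^n$. Suppose that each $u\in\UU$ comes with a finitely supported law $\mu_u$ and a dataset $S_u$ of size $n$ with two properties: a sample from $\mu_u$ is a reordering of $S_u$ with probability at least $\beta$, and $u$ is the loss vector on $S_u$ of a candidate that is bad under $\mu_u$. Let $\VV$ collect, over all $u$, the loss vectors on $S_u$ of the candidates that are good under $\mu_u$. Then a criterion $\risk$ fails under some $\mu_u$ with probability at least
\begin{itemize}
\item[(a)] $\beta/|\UU|$, if $\UU$ is finite and $\VV\subseteq\UU$;
\item[(b)] $\beta/|\UU|$, if $\UU$ is finite, $\risk$ is monotone, and each member of $\VV$ dominates a member of $\UU$ coordinatewise;
\item[(c)] $\beta$, if $\UU$ is compact, $\risk$ is symmetric and lsc, and each member of $\VV$ is a reordering of a member of $\UU$.
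\end{itemize}
\end{lem}

Our basic family is the following. Split $\{1,\ldots,n\}$ into $B$ \term{blocks} of size $m$ and a \term{bulk} of size $n-N$, where $N=mB$. Given numbers $\tau,w,z_0$, define $u^0,\ldots,u^B\in\RR^n$ by
\begin{equation}\label{eq:cycle}
u^j=\begin{cases}
\tau+(B-j)w&\text{on blocks }1,\ldots,j,\\
\tau-jw&\text{on blocks }j+1,\ldots,B,\\
z_0&\text{on the bulk.}
\end{cases}
\end{equation}
The entries on the blocks always sum to $N\tau$. Passing from $u^{j-1}$ to $u^j$ raises block $j$ by $(B-1)w$ and lowers every other block by $w$. A learner that aims at high confidence has to discount the $m$ large increases, which may be a sampling accident, and to trust the many small decreases. It must therefore prefer $u^j$ to $u^{j-1}$ for every $j$. But $u^B=u^0$.

\subsection{The optimal rate for finite models}

For $p\ge1$, let $\mathcal B_{p,M}$ be the class of learning problems with $|\HH|\le M$ and non-negative losses such that
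\[
\E\loss(h)^p\le1,\qquad \E\big(\loss(h)-\loss(h^*)\big)^2\le2\,\EE(h)\qquad\text{for all }h\in\HH.
\]
The second requirement is the usual Bernstein condition for fast rates.

\begin{thm}[Finite models]\label{thm:finite}
Let $p\ge1$, $C\log n\le k\le cn$ and $2\le M\le1/\delta$. No criterion is $(c\,\epsilon^{p/(p+1)},\delta)$-accurate on $\mathcal B_{p,M}$. The criterion $\sum_i\min\{u_i,\epsilon^{-1/(p+1)}\}$ is $(C\epsilon^{p/(p+1)},\delta)$-accurate.

In contrast, on $\mathcal B_{p,2}$, choosing between the two candidates according to the sign of $\sum_i\psi_4(\loss_i(h_0)-\loss_i(h_1))$ gives excess loss at most $32k/n$ with probability at least $1-\delta$.
\end{thm}

So clipping after subtracting is polynomially better than any rule that scores the two candidates separately.

\section{Learning rates for linear regression}\label{sec:regression}

We now take $\loss(h)=(Y-\langle h,X\rangle)^2$ with $X\in\RR^d$. For some $p\ge2$ and $h^*\in\HH\subseteq\RR^d$, we assume
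\begin{equation}\label{eq:model}
Y=\langle h^*,X\rangle+\xi,\qquad \E[\xi\mid X]=0,\qquad \E[|\xi|^p\mid X]\le1.
\end{equation}
Then $\EE(h)=\E\langle h-h^*,X\rangle^2$. Any other base loss that is a function of the absolute residual can be absorbed into the criterion. Thus Huber regression, redescending M-estimators with fixed scale, S-estimators and least trimmed squares are all covered.

\subsection{Lower bounds for all risk functions}

For $q\ge2$, let $\PP_{p,q}$ be the class of laws (\ref{eq:model}) with $d=1$, $\xi$ independent of $X$, $\prr\{|X|\ge1\}\ge1/2$ and $\E|X|^q\le2$.

\begin{thm}[No risk function has the fast rate]\label{thm:lower}
Fix $p,q\ge2$ and let $C\log n\le k\le cn$. Suppose that $\risk$ is $(r,\delta)$-accurate on the laws in $\PP_{p,q}$ with $h^*\in\HH$.
\begin{itemize}
\item[(i)] For a suitable two-point model $\HH$, which does not depend on $\risk$, we have $r\ge c\,\epsilon^{1-1/p}$.
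\item[(ii)] If $\HH=\RR$ and $\risk$ is monotone, then $r\ge c\,\epsilon^{1-1/p}$.
\item[(iii)] If $\HH=\RR$ and $\risk$ is symmetric and lsc, then $r\ge c\min\{\epsilon,(k\epsilon/\log n)^2\}^{1-1/p}$. This equals $c\,\epsilon^{1-1/p}$ when $k\ge n^{1/3}\log n$.
\item[(iv)] Let $\HH=\RR$, fix $A\ge1$, and let $k\le cn/\log n$. Require success to persist whenever, separately at each $h$, the absolute residuals are perturbed by at most $n^{-A}$ before $\risk$ is evaluated. Then $r\ge c\,(\epsilon/\log n)^{1-1/p}$.
\end{itemize}
\end{thm}

Parts (i) and (iv) assume nothing about the form of $\risk$. The exponent does not depend on $q$, so no finite number of covariate moments helps. The proof shows that $m$ points of leverage about $B$ cause an estimation error of order $(mB/n)^{1-1/p}$. This is the error that $mB$ arbitrary outliers cause in mean estimation.

\begin{rmk}[Bounded gradients]
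Corollary 4 of \cite{holland} asserts that for $\alpha\le0$ and the quadratic loss, the stochastic gradient of the T-risk is almost surely bounded whenever $\E\|X\|^2<\infty$. This does not hold as stated. At $h=h^*$ the gradient is $X$ times a function of $\xi$ alone. With independent noise it is unbounded as soon as $X$ is unbounded and that function is not almost surely zero. The convergence theorem of \cite{holland} takes boundedness as a hypothesis and is not affected by this example.
\end{rmk}

\subsection{T-risk is optimal}

Consider the criterion $\sum_i\varphi(u_i/\sigma)$, where $\varphi:[0,\infty)\to\RR$ is bounded, non-decreasing and twice continuously differentiable, with
\begin{equation}\label{eq:phi}
\varphi(0)=0,\qquad |\varphi'(s)|+s|\varphi''(s)|\le C,\qquad |\varphi'(s)-1|\le Cs^{(p-1)/2}.
\end{equation}
For $2\le p\le5$, this includes a T-risk with any Barron shape $-\infty<\alpha<0$. Indeed, let $a_\alpha=\sqrt{(2-\alpha)/(1-\alpha)}$ be the positive inflection point of (\ref{eq:barron}), and fix $\theta=-a_\alpha\sigma$. Up to an increasing affine map, (\ref{eq:trisk}) is then the criterion with
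\[
\varphi(s)=\frac{\rho(a_\alpha+s)-\rho(a_\alpha)}{\rho'(a_\alpha)}.
\]
Here $\varphi''(0)=0$, so $|\varphi'(s)-1|\le C\min\{s^2,1\}$. Also $\varphi''(s)=O(s^{\alpha-2})$ at infinity, so (\ref{eq:phi}) holds. For $p>5$ one can use any smooth non-decreasing $\varphi$ that equals $s$ near zero and is eventually constant.

\begin{thm}[Matching upper bound]\label{thm:upper}
Assume (\ref{eq:model}), $\E\|X\|^2<\infty$, and for some $\kappa>0$ the small-ball condition
\[
\prr\big\{\langle v,X\rangle^2\ge\kappa^2\E\langle v,X\rangle^2\big\}\ge\kappa\qquad\text{for all }v\in\RR^d.
\]
Let $d+k\le cn$ and $\sigma=\epsilon^{-1/p}$. For every model $\HH$ containing $h^*$, the criterion above is $(r,\delta)$-accurate with
\[
r=C\epsilon^{1-1/p}\quad\text{if }d\le k,\qquad\text{and}\qquad r=C\Big(\frac dn+\epsilon^{1-1/p}\log\frac nk\Big)\quad\text{in general.}
\]
\end{thm}

Laws in $\PP_{p,q}$ satisfy the small-ball condition with $\kappa=1/2$, and the criterion is monotone, symmetric and continuous. Hence parts (i) and (ii) of Theorem \ref{thm:lower} are sharp up to constants, and so is part (iii) for $k\ge n^{1/3}\log n$.

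\subsection{When risk design matches clipping}

Let $\Psi:[1,\infty)\to[0,\infty)$ be non-decreasing. Let $\PP_\Psi$ consist of the laws in $\PP_{2,2}$ with $\prr\{|X|>x\}\le e^{-\Psi(x)}$ for all $x\ge1$.

\begin{thm}[The sub-exponential threshold]\label{thm:subexp}
Let $\HH=\RR$. For every law in $\PP_{2,2}$ and $k\le cn$, with probability at least $1-\delta$ the clipped gradient equation
\[
\sum_{i=1}^n\psi_{\sqrt{n/k}}\big(X_i(hX_i-Y_i)\big)=0
\]
has a root, and all its roots satisfy $\EE(h)\le Ck/n$. Moreover, the following are equivalent.
\begin{itemize}
\item[(a)] $\liminf_{x\to\infty}\Psi(x)/x>0$.
\item[(b)] There is a constant $A$ such that, whenever $1\le k\le n/A$, some monotone criterion is $(Ak/n,\delta)$-accurate on $\PP_\Psi$.
\item[(c)] Statement (b) holds with ``symmetric and lsc'' in place of ``monotone.''
\end{itemize}
\end{thm}

\paragraph{Limitations}
For non-monotone criteria on $\HH=\RR$ in exact arithmetic, Theorem \ref{thm:lower}(iii) does not match the upper bound when $k$ is well below $n^{1/3}$. We do not know whether a criterion that is sensitive to rounding can exploit this gap. The lower bounds do not cover multi-stage rules that tune the criterion using a pilot fit. The hard covariates are not centered. Multiplying $(X,Y)$ by a random sign centers them and preserves both the losses and (\ref{eq:model}), but it makes the noise depend on $X$. Finally, Theorem \ref{thm:upper} concerns global minimizers and assumes a known noise scale.

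\appendix

\section{Appendix summary}

Closed families and finite models are treated in \S\ref{app:finite}, the regression lower bounds in \S\ref{app:lower}, the T-risk upper bound in \S\ref{app:upper}, and the sub-exponential threshold in \S\ref{app:subexp}. The standard facts F1--F4 and the elementary Lemma \ref{lem:m} are collected in \S\ref{app:facts}.

\section{Detailed proofs}

\subsection{Closed families and finite models}\label{app:finite}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
In cases (a) and (b), choose for each permutation $\omega$ a vector $u(\omega)\in\UU$ that minimizes $\risk(\omega u)$. On the reordered dataset $\omega S_{u(\omega)}$, a bad candidate attains this minimum and no good candidate has a smaller value. So $\risk$ fails on it. Some $u$ equals $u(\omega)$ for at least a $1/|\UU|$ fraction of the permutations. Given that a sample from $\mu_u$ is a reordering of $S_u$, it is distributed as $\omega S_u$ with $\omega$ uniform. This proves (a) and (b). In case (c), $\risk$ attains its minimum over $\UU$ at some $u$, and it fails on every reordering of $S_u$.
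\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
\emph{Lower bound.} Take $m$ from Lemma \ref{lem:m} with $A_0=4$, and let $B=\lfloor\frac12(n/m)^{1/(p+1)}\rfloor$. Since $m\le k\le cn$, we have $B\ge2$. Use (\ref{eq:cycle}) with $\tau=B$, $w=1$ and $z_0=0$, so that all entries lie in $[0,2B]$.

Let $\HH=\{h_0,h_1\}$, and identify a data point with its pair of losses $(\loss(h_0),\loss(h_1))$. For $1\le j\le B$, attach to $u^{j-1}$ the dataset $((u^{j-1}_i,u^j_i))_{i\le n}$. Its law draws the common point of block $j$ with probability $\pi=m/(4nB)$, and otherwise draws uniformly from the other $n-m$ points. The difference $D=\loss(h_0)-\loss(h_1)$ equals $-(B-1)$ with probability $\pi$. It equals $1$ with probability
\[
a=(1-\pi)\frac{N-m}{n-m}\in\Big[\frac{N-m}{n},\frac Nn\Big],
\]
and is zero otherwise. Since $\pi(B-1)\le\pi(B-1)^2\le a/4$, we get
\[
\E D\ge\frac{3a}4\ge\frac{3N}{8n},\qquad \E D^2\le\frac{5a}4\le2\E D.
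\]
Both losses have $p$th moment at most $(2B)^p(a+\pi)\le(2B)^{p+1}m/n\le1$. So the problem lies in $\mathcal B_{p,2}$, with $h^*=h_1$. The candidate $h_0$ is bad at tolerance $N/(4n)\ge c\,\epsilon^{p/(p+1)}$.

The point of block $j$ is drawn exactly $m$ times with probability
\[
\binom nm\pi^m(1-\pi)^{n-m}\ge\Big(\frac{n\pi}{em}\Big)^m=(4eB)^{-m}\ge(m/n)^m,
\]
where we used $(1-m/n)^{n-m}\ge e^{-m}$. The other points take at most three values. By F1, they then have the required multiplicities with probability at least $(n+1)^{-3}$. Lemma \ref{lem:closed}(a), with $|\UU|\le B\le n$, gives a failure probability of at least $(n+1)^{-4}(m/n)^m>\delta$.

\emph{Upper bounds.} Let $\tau=\epsilon^{-1/(p+1)}$, and fix $h$ with $\Delta=\EE(h)\ge8\tau^{-p}$. Put $D=\loss(h)-\loss(h^*)$ and $W=\min\{\loss(h),\tau\}-\min\{\loss(h^*),\tau\}$. Then $|W|\le\min\{\tau,|D|\}$ and $D-W\le|D|\mathbf 1\{\loss(h)>\tau\}$. By Cauchy--Schwarz and Markov's inequality,
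\[
\E W\ge\Delta-\sqrt{2\Delta\tau^{-p}}\ge\Delta/2.
\]
Since $\E W^2\le2\Delta$, Bennett's inequality (F2) gives
\begin{equation}\label{eq:ben}
\prr\Big\{\sum_iW_i\le0\Big\}\le\exp\Big(-\frac{n\Delta}{8\tau}\log(1+\tau/2)\Big).
\end{equation}
We have $\tau^{-p}=\tau\epsilon=\epsilon^{p/(p+1)}$ and $\log(1+\tau/2)\ge c\log(n/k)$. So the right side is at most $\delta^2$ once $\Delta\ge C\tau\epsilon$, and a union bound over $\HH$ proves accuracy.

For the last claim, take $W=\psi_4(D)$. Then $\E W\ge\Delta-\E D^2/4\ge\Delta/2$ for every $\Delta>0$. So (\ref{eq:ben}) holds with $\tau=4$, and its right side is at most $\delta$ when $\Delta\ge32k/n$.
\end{proof}

\subsection{Regression lower bounds (proof of Theorem \ref{thm:lower})}\label{app:lower}

Fix integers $m\ge1$ and $B\ge2$ with $100mB^2\le n$, and a number $0<\pi\le m/n$. Put $N=mB$ and
\begin{equation}\label{eq:params}
\tau=\frac14\Big(\frac nN\Big)^{1/p},\qquad f=\frac{N\tau}{n},\qquad r_*=\frac{f^2}{32}=\frac1{512}\Big(\frac Nn\Big)^{2-2/p}.
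\end{equation}
Then $N\le n/200$, $f\le1/4$ and $Bf\le\tau/100$. We work at tolerance $r_*$, noting that failure at one tolerance implies failure at every smaller one. Squares of vectors are taken coordinatewise.

Let $z\in\RR^n$ have a constant value $z_i$ on each block $i$ and $z_0$ on the bulk. Let $S(z,j,x)$ be the dataset with response vector $z$, covariate $x$ on block $j$, and covariate $1$ elsewhere. Its loss vector at $h=0$ is $z^2$. Call it \term{balanced at $h^*$} if $h^*\ge f/2$, the residuals $Y_i-h^*X_i$ sum to zero, and the residuals on the blocks are at most $2\tau$ in absolute value.

\begin{lem}[Balanced datasets are likely]\label{lem:likely}
Let $S(z,j,x)$ be balanced at $h^*$, with residuals taking at most $s$ values. Then $|z_0-h^*|\le3f$. Moreover, there is a finitely supported law (\ref{eq:model}) with parameter $h^*$, independent noise, and $X=x$ with probability $\pi$ and $X=1$ otherwise, such that:
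\begin{itemize}
\item the sample is a reordering of $S(z,j,x)$ with probability at least $(n+1)^{-s}(\pi/e)^m$;
\item the candidate $0$ is bad, and every good $h$ satisfies $|h-h^*|\le f/4$.
\end{itemize}
\end{lem}
\begin{proof}
The residuals sum to zero, so $|z_0-h^*|\le2N\tau/(n-N)\le3f$. Let $\xi$ follow the empirical law of the residuals. It is centered, and
\[
\E|\xi|^p\le(N/n)(2\tau)^p+(3f)^p\le2^{-p}+(3/4)^p\le1.
\]
By F1, $n$ draws of $\xi$ are a reordering of the residuals with probability at least $(n+1)^{-s}$. Given such draws, select $m$ indices carrying the residual of block $j$. With probability at least $\pi^m(1-\pi)^{n-m}\ge(\pi/e)^m$, these indices receive covariate $x$ and all others receive $1$. Finally, $\E X^2\ge1/2$, so $\EE(h)\ge(h-h^*)^2/2$. This gives the last claim.
\end{proof}

We now build a closed family for each part of the theorem.

\paragraph{(i) Two candidates}
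Let $t=2N\tau/(n-N)\in[2f,3f]$ and $\HH=\{0,t\}$. Use (\ref{eq:cycle}) with $w=t$ and $z_0=t/2$, so that all block values lie in $[\tau/2,3\tau/2]$. To $(u^{j-1})^2$ attach $S(u^{j-1},j,1-B)$. Its residuals at $h=t$ equal $u^j$ on the blocks and $-t/2$ on the bulk. They take at most three values, and their sum is $N\tau-(n-N)t/2=0$. So the dataset is balanced at $t$, and its loss vector at $t$ is $(u^j)^2$. By Lemmas \ref{lem:closed}(a) and \ref{lem:likely}, every criterion fails under one of these laws with probability at least
\begin{equation}\label{eq:p1}
(n+1)^{-4}(\pi/e)^m.
\end{equation}

\paragraph{(ii) Monotone criteria}
Let $t=N\tau/(n-m-4N)\in[f,2f]$. Use (\ref{eq:cycle}) with $w=2t$ and $z_0=0$, and attach $S(u^{j-1},j,-4B)$ to $(u^{j-1})^2$. The responses sum to $N\tau$ and the covariates sum to $n-m-4N$, so the residuals at $t$ sum to zero. They take at most four values, and on the blocks they are within $6Bt\le\tau/2$ of $\tau$. So the dataset is balanced at $t$.

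A good $h$ lies in $[t/2,2t]$. Moving from $0$ to $h$ raises the residual of block $j$ by $4Bh\ge Bw$, and lowers those of the other blocks by $h\le w$. Since $u^j$ is non-negative and vanishes on the bulk, the loss vector at $h$ dominates $(u^j)^2$. By Lemma \ref{lem:closed}(b), every monotone criterion fails under one of these laws with probability at least
\begin{equation}\label{eq:p2}
(n+1)^{-5}(\pi/e)^m.
\end{equation}

\paragraph{Steering one block}
Without monotonicity we must track the exact loss vector of every good candidate. Suppose that $0\le z_0\le4f$ and that all block values of $z$ lie in $[\tau/2,3\tau/2]$. Choose a block $j$ and a target $y$ in the same interval, with $|z_j-y|\le\tau/4$. Let $h^*$ be the average of the $n$ entries of $z$ after replacing $z_j$ by $y$, so that $f/2\le h^*\le11f/2$. Put $x=1+(z_j-y)/h^*$. Then
\begin{equation}\label{eq:x}
|x|\le1+2|z_j-y|/f.
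\end{equation}
In $S(z,j,x)$, the residual of block $j$ at $h$ is
\[
z_j-hx=y-h+(z_j-y)(1-h/h^*).
\]
At $h^*$ this equals $y-h^*$, so the dataset is balanced at $h^*$. By Lemma \ref{lem:likely}, each good $h$ has $0<h\le6f$ and $|1-h/h^*|\le1/2$. Its residuals on the blocks are therefore positive, and its absolute residuals $z'$ satisfy
\begin{equation}\label{eq:steer}
z_0'\le\frac{13f}4,\qquad z_i'=z_i-h\quad(i\ne0,j),\qquad |z_j'-(y-h)|\le\frac{|z_j-y|}2.
\end{equation}

\paragraph{(iii) Symmetric lsc criteria}
Let $\UU$ be the compact set of vectors $z^2$ with
\[
0\le z_0\le4f,\qquad |z_i-\tau|\le7f(B+i)\quad(1\le i\le B).
\]
Since $14Bf\le\tau/4$, we may steer block $B$ toward $y=\tau$, and (\ref{eq:x}) gives $|x|\le30B$. By (\ref{eq:steer}), at a good candidate each block $i<B$ satisfies the constraint for index $i+1$. Block $B$ satisfies $|z_B'-\tau|\le7fB+6f$, and hence the constraint for index $1$. So the new loss vector is a reordering of a member of $\UU$. By Lemma \ref{lem:closed}(c), every symmetric lsc criterion fails under one of these laws with probability at least
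\begin{equation}\label{eq:p3}
(n+1)^{-(B+1)}(\pi/e)^m.
\end{equation}

\paragraph{(iv) Arbitrary criteria with rounding}
To keep the number of distinct values bounded, we steer each block repeatedly until rounding merges it with the earlier blocks. Let $K=\lceil(A+1)\log_2n\rceil$, $J=BK$ and $\gamma=2^{-K}\tau$. Assume in addition that $100mB^2K\le n$. Then $Jf\le\tau/100$ and $4\gamma\le\min\{f,n^{-A}\}$.

A \term{state} consists of integers $1\le j\le B$ and $0\le l<K$, together with four numbers $z_0,y,z_j,y_-\in\gamma\mathbb Z$. Writing $i=(j-1)K+l$, we require
\[
0\le z_0\le4f,\qquad |y-\tau|\le7fi,\qquad |y_--\tau|\le7f(J+i),\qquad |z_j-y|\le21fJ2^{-l}+2\gamma.
\]
The vector $z$ of the state equals $y$ on the blocks before $j$, $z_j$ on block $j$, $y_-$ on the blocks after $j$, and $z_0$ on the bulk. Let $\UU$ consist of the squares of these vectors, so that $|\UU|\le B2^{4(K+1)}\le n^C$. For each member of $\UU$, fix a state representing it and steer block $j$ toward $y$. The hypotheses for steering follow from $Jf\le\tau/100$. The residuals at $h^*$ take at most three values, and $|x|\le1+\tau/(2f)\le n/m$.

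At a good $h$, round the four numbers $z_0'$, $y-h$, $z_j'$ and $y_--h$ to the nearest multiples of $\gamma$. By (\ref{eq:steer}), the rounded numbers satisfy the four constraints with $l+1$ and $i+1$ in place of $l$ and $i$. If $l+1<K$, they form a state. If $l+1=K$, the value of block $j$ is within $3\gamma$ of the new $y$, and we replace it by that number. There are then two cases.
\begin{itemize}
\item If $j<B$, we have a state with indices $(j+1,0)$, because $|y_--y|\le21fJ$.
\item If $j=B$, all blocks share a value within $7fJ$ of $\tau$. This is a state with indices $(1,0)$ and target $y=\tau$.
\end{itemize}
No absolute residual has been moved by more than $4\gamma\le n^{-A}$. We leave the residuals at $h=0$ unchanged. The proof of Lemma \ref{lem:closed}(a) applies to these perturbed loss vectors, and gives a failure probability of at least
\begin{equation}\label{eq:p4}
(n+1)^{-C}(\pi/e)^m.
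\end{equation}

\paragraph{Choice of parameters}
In all four cases $|x|\le n/m$. Taking $\pi=(m/n)^q$ therefore puts all the laws in $\PP_{p,q}$, and $(\pi/e)^m\ge(m/n)^{(q+1)m}$. Take $m$ from Lemma \ref{lem:m}, with $A_0$ so large that (\ref{eq:p1}), (\ref{eq:p2}) and (\ref{eq:p4}) are at least $e^{-k/2}>\delta$. Accuracy then forces $r>r_*$.

For (i) and (ii), let $B=\lfloor\sqrt{n/(100m)}\rfloor$, so that $(N/n)^2\ge c\,\epsilon$. For (iv), let $B=\lfloor\sqrt{n/(100mK)}\rfloor$, so that $(N/n)^2\ge c\,\epsilon/\log n$. For (iii), let
\[
B=\Big\lfloor\min\Big\{\sqrt{\frac n{100m}},\ \frac k{4\log(n+1)}\Big\}\Big\rfloor.
\]
Then (\ref{eq:p3}) is at least $e^{-3k/4}>\delta$, and $(N/n)^2\ge c\min\{\epsilon,(k\epsilon/\log n)^2\}$. The assumed range of $k$ ensures $B\ge2$ in each case. Substituting in (\ref{eq:params}) proves the theorem. \qed

\subsection{The T-risk upper bound (proof of Theorem \ref{thm:upper})}\label{app:upper}

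After restricting to the span of the support of $X$ and changing coordinates, we may assume $\E XX^\top=I$. With $v=h-h^*$, we then have $\EE(h)=\|v\|^2$. In this proof let $\tau=\sqrt\sigma=\epsilon^{-1/(2p)}$. The condition $k\le cn$ lets us assume that $\tau$ exceeds any given constant.

Put $g(y)=\tau^2\varphi(y^2/\tau^2)$, so that the criterion is a positive multiple of $\sum_ig(\xi_i-\langle v,X_i\rangle)$. The function $g$ is even and non-decreasing in $|y|$. By (\ref{eq:phi}),
\begin{gather*}
c\min\{y^2,\tau^2\}\le g(y)\le C\min\{y^2,\tau^2\},\qquad |g'(y)|\le C|y|,\\
|g'(y)-2y|\le C|y|^p\tau^{1-p},\qquad |g''|\le C,\qquad g''(y)\ge1\ \text{ for }|y|\le c\tau.
\end{gather*}
We show that $h^*$ has a smaller criterion value than every bad candidate.

\paragraph{Distant candidates}
The sets $\{x:|\langle v,x\rangle|\ge\kappa\|v\|\}$ are unions of two half-spaces, so they form a class of VC dimension at most $Cd$. By F3, with probability at least $1-\delta/3$, each of them contains at least $\kappa n/2$ of the $X_i$.

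We have $\E g(\xi)\le C$ and $\E g(\xi)^2\le C\tau^2$. By F2, $n^{-1}\sum_ig(\xi_i)\le C_1$ except with probability $e^{-cn/\tau^2}$. This is at most $\delta/3$, because $\tau^2k/n\le\sqrt{(k/n)\log(n/k)}$ is small.

For all $a$ we have $g(\xi-a)\ge c\min\{a^2,\tau^2\}-Cg(\xi)$. Hence there is a constant $R_0$ such that, on the two events above, every $v$ with $\|v\|\ge R_0$ satisfies
\[
\frac1n\sum_ig(\xi_i-\langle v,X_i\rangle)\ge c\kappa\min\{\kappa^2R_0^2,\tau^2\}-CC_1\ge C_1+1.
\]

\paragraph{A Lipschitz minorant}
For a large constant $S$, define
\[
G(\xi,a)=g\big(\min\{|\xi-a|,|\xi|+S\}\big)-g(\xi)\le g(\xi-a)-g(\xi).
\]
Then $G(\xi,0)=0$ and $|G|\le C\tau^2$. Also, $G(\xi,\cdot)$ is Lipschitz with constant $\Lambda(\xi)=C(|\xi|+S)$.

In the rest of this paragraph, expectations and probabilities are conditional on $X$. For $|a|\le S$ we have $G(\xi,a)=g(\xi-a)-g(\xi)$. Chebyshev's inequality gives $\E g''(\xi-a)\ge1/2$ on this range, and $\E\xi=0$ gives $|\E g'(\xi)|\le C\tau^{1-p}$. By Taylor's formula,
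\[
\E G(\xi,a)\ge a^2/4-C|a|\tau^{1-p}\ge a^2/8-C\tau^{2-2p}.
\]
For $|a|>S$, the bound $\prr\{|\xi|\le2\}\ge3/4$ gives $\E G(\xi,a)\ge\frac34g(S-2)-C\ge1$, once $S$ and then $\tau$ are large. So for every $a$,
\[
\E G(\xi,a)\ge\tfrac18\min\{a^2,1\}-C\tau^{2-2p}.
\]

\paragraph{Nearby candidates}
Write $G_i(v)=G(\xi_i,\langle v,X_i\rangle)$. The last bound and the small-ball condition give a constant $c_1>0$ with
\begin{equation}\label{eq:pop}
\E G_i(v)\ge c_1\|v\|^2-C\tau^{2-2p}\qquad\text{for }\|v\|\le R_0.
\end{equation}
Let $W_R=\sup_{\|v\|\le R}|\sum_i(G_i(v)-\E G_i(v))|$. By F4, with independent random signs $\zeta_i$,
\[
\E W_R\le4R\,\E\Big\|\sum_i\zeta_i\Lambda(\xi_i)X_i\Big\|\le CR\sqrt{nd}.
\]
The Lipschitz bound also gives $\E G_i(v)^2\le CR^2$ for $\|v\|\le R$.

Fix $s\in[1,\tau^2]$, and for a large constant $C_2$ put
\[
r=C_2\Big(\frac{s^2d}n+\tau^{2-2p}+\frac{\tau^2k}{n\log(1+s/3)}\Big).
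\]
For $j\ge1$, let $R=2^j\sqrt r$ and $t=c_1nR^2/16$. Then $\E W_R\le t/s$. Take $b=C_3\tau^2$ in F2, where the constant $C_3$ is chosen before $C_2$ and is so large that $n\E G_i(v)^2\le bt/\tau^2\le bt/s$. We may then take $V=3bt/s$, and Bousquet's inequality gives
\[
\prr\{W_R\ge2t\}\le\exp\Big(-\frac t{2b}\log(1+s/3)\Big)\le e^{-4^jk}.
\]
These probabilities sum to less than $\delta/3$. Outside their union, (\ref{eq:pop}) shows that whenever $R/2<\|v\|\le\min\{R,R_0\}$,
\[
\frac1n\sum_iG_i(v)\ge\frac{c_1R^2}4-C\tau^{2-2p}-\frac{c_1R^2}8\ge\frac{c_1R^2}{16}>0.
\]
Together with the bound for distant candidates, this proves $(r,\delta)$-accuracy.

It remains to choose $s$. We have $\tau^{2-2p}=\epsilon^{1-1/p}$, $\tau^2k/n=\epsilon^{1-1/p}\log(n/k)$ and $\log(n/k)\le2p\log\tau$. Taking $s=1$ gives the general bound. If $d\le k$, taking $s=\sqrt\tau$ gives $r\le C\epsilon^{1-1/p}$. \qed

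\medskip
For Barron's dispersion, $g$ is $C\tau$-Lipschitz, and $h^*$ wins by an average margin of at least $c\tau^2\epsilon$. So this guarantee also survives the perturbations in Theorem \ref{thm:lower}(iv) when $A\ge2$.

\subsection{The sub-exponential threshold (proof of Theorem \ref{thm:subexp})}\label{app:subexp}

\paragraph{Upper bounds}
The argument follows \cite{catoni,szf}. Let $\lambda=\sqrt{n/k}$, and consider
\[
H_1(h)=\sum_i\psi_\lambda\big(X_i(hX_i-Y_i)\big),\qquad H_2(h)=\sum_iX_i\psi_\lambda(hX_i-Y_i).
\]
Both functions are continuous and non-decreasing. The roots of $H_2$ are the minimizers of Huber's objective, which is a monotone, symmetric and continuous criterion.

Let $\Delta=C_1/\lambda\le1$, $I=\mathbf 1\{|X|\ge1\}$ and $\xi'=-\operatorname{sign}(X)\xi$. At $h^*+\Delta$, the summands of $H_1$ and $H_2$ are bounded below by iid copies of
\[
W^{(1)}=\psi_\lambda(\Delta I+|X|\xi')\qquad\text{and}\qquad W^{(2)}=|X|\psi_\lambda(\Delta I+\xi'),
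\]
respectively. Since $|\psi_\lambda(y)-y|\le y^2/\lambda$, both have mean at least $\Delta/2-3/\lambda$. For integers $j\ge2$ we have $\E|W^{(1)}|^j\le3\lambda^{j-2}$. Under (a) we also have
\[
\E|W^{(2)}|^j\le2\lambda^{j-2}\E|X|^j\le j!\,C^j\lambda^{j-2}.
\]
By Bernstein's inequality (F2), with probability at least $1-\delta/2$ the relevant sample average is at least its mean minus $C(\sqrt{k/n}+\lambda k/n)=2C/\lambda$. It is therefore positive if $C_1$ is large. The same argument gives a negative value at $h^*-\Delta$. So roots exist, and all of them have $\EE(h)\le2\Delta^2\le Ck/n$. This proves the claim about clipping, and shows that (a) implies (b) and (c).

\paragraph{Necessity}
Suppose that (a) fails. Since $\Psi$ is non-decreasing, there is a sequence of integers $B\to\infty$ with $\Psi(30B)/B\to0$. Fix one such $B$. For an integer $m$, set
\[
n=100mB^2,\qquad \pi=(30B)^{-2}e^{-\Psi(30B)}\le m/n,\qquad k=m\log(e^2/\pi).
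\]
Apply constructions (ii) and (iii) of \S\ref{app:lower} with $p=2$. Both have $|x|\le30B$, so their laws belong to $\PP_\Psi$. For $m$ large we have $(n+1)^{B+5}<e^m$, and then (\ref{eq:p2}) and (\ref{eq:p3}) both exceed $\delta=e^{-k}$. So any $(r,\delta)$-accurate criterion of either kind has $r>mB/(512n)$. As $B\to\infty$ along our sequence, $\log(e^2/\pi)=o(B)$, and hence
\[
\frac r{k/n}>\frac B{512\log(e^2/\pi)}\to\infty,\qquad \frac kn=\frac{\log(e^2/\pi)}{100B^2}\to0.
\]
Thus both (b) and (c) fail. \qed

\section{Additional technical facts}\label{app:facts}

\begin{itemize}
\item[F1.] \textbf{Types} \cite[Thm.~11.1.4]{ct}. Let $\nu$ be the empirical law of $n$ points taking at most $s$ values. An iid sample of size $n$ from $\nu$ has empirical law $\nu$ with probability at least $(n+1)^{-s}$.

\item[F2.] \textbf{Bennett, Bousquet and Bernstein} \cite[Thms.~2.9, 12.5, 2.10]{blm}. A sum $W$ of independent centered variables bounded by $b$ in absolute value, with total variance at most $V$, satisfies
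\[
\prr\{W\ge\E W+t\}\le\exp\Big(-\frac t{2b}\log\Big(1+\frac{bt}V\Big)\Big).
\]
The same bound holds for $W=\sup_\phi|\sum_i\phi(Z_i)|$, where the $Z_i$ are iid, $\phi$ ranges over a separable class of centered functions bounded by $b$, and $V\ge n\sup_\phi\E\phi^2+2b\E W$. If iid variables satisfy $\E|W_i|^j\le j!\,v\,b^{j-2}/2$ for all $j\ge2$, their average is at least $\E W_1-\sqrt{2vt/n}-bt/n$ with probability at least $1-e^{-t}$.

\item[F3.] \textbf{VC inequality} \cite[Chs.~6, 13]{blm}. Over a suitably measurable class of sets of VC dimension $D$, empirical and true probabilities differ by at most $C\sqrt{(D+t)/n}$, with probability at least $1-e^{-t}$.

\item[F4.] \textbf{Symmetrization and contraction} \cite[Lem.~6.3, Thm.~4.12]{lt}. Let $(\phi_i,\Lambda_i,X_i)$ be iid, where $\phi_i$ is a $\Lambda_i$-Lipschitz function with $\phi_i(0)=0$. With independent random signs $\zeta_i$,
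\[
\E\sup_{\|v\|\le R}\Big|\sum_i\big(\phi_i(\langle v,X_i\rangle)-\E\phi_i(\langle v,X_i\rangle)\big)\Big|\le4R\,\E\Big\|\sum_i\zeta_i\Lambda_iX_i\Big\|.
\]
\end{itemize}

\begin{lem}[Choice of block size]\label{lem:m}
Fix $A_0\ge1$. If $C\log n\le k\le cn$, then $m=\lfloor n\epsilon/(8A_0)\rfloor$ satisfies
\[
1\le m\le k,\qquad \frac mn\ge\frac\epsilon{16A_0},\qquad (n+1)^{-A_0}(m/n)^{A_0m}\ge e^{-k/2}.
\]
\end{lem}
\begin{proof}
Let $\ell=\log(n/k)$ and $y=k/(8A_0\ell)$. The assumptions give $1\le y\le k\le n/e$, which proves the first two claims. They also give $\log(8A_0\ell)\le\ell$ and $A_0\log(n+1)\le k/4$. Since $x\log(n/x)$ is increasing on $(0,n/e]$,
\[
A_0m\log(n/m)\le A_0y\big(\ell+\log(8A_0\ell)\big)\le k/4.
\]
Adding the last two bounds proves the third claim.
\end{proof}

\end{document}
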